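# Can arbitrage relations reveal the volatility of the latent price?

Claude

*Autonomous unpublished manuscript*

When a latent log price $X$ is observed through an unknown Markov kernel with smooth conditional mean $f$, noise-robust estimators converge to the volatility of $f(X)$, and the volatility of $X$ is not identified. We show that exact arbitrage relations between latent prices remove this ambiguity. The latent prices are continuous Itô processes, nondegenerate apart from the relations. Each is observed through its own unknown, time-invariant kernel with strictly increasing conditional mean and locally bounded fourth moments. If an asset belongs both to a multiplicative relation (a cross rate) and to an additive one (a basket), its latent volatility can be estimated consistently on a fixed time interval, with no smoothness condition on the kernels. If the conditional means are $C^2$ with positive derivative and the conditional variance is continuous, we obtain the optimal rate $n^{1/4}$ and a feasible central limit theorem. For additive error followed by rounding to a fixed tick, under the same conditions on the kernels, a single currency triangle suffices once the price moves by more than two ticks. The proofs rest on a stability theorem for the Cauchy functional equation along one Itô path.

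## 1. Introduction

Estimation of integrated volatility from noisy prices is well understood when the noise is centered at the latent price. The two scales realized volatility (TSRV) of Zhang *et al.* [26] is consistent. The optimal rate $n^{1/4}$ of Gloter and Jacod [10] is reached by Zhang [25], Barndorff-Nielsen *et al.* [2] and Jacod *et al.* [13], and under serial dependence by Jacod *et al.* [14] and Da and Xiu [5].

Li and Mykland [16] asked what remains when the centering is dropped. In their model the latent log price is

$$dX_t=\mu_t\,dt+\sigma_t\,dB_t, \tag{1}$$

and the observations $Y_{t_i}$ are drawn, conditionally independently, from a Markov kernel $Q(X_{t_i},dy)$. Write

$$f(x)=\int y\,Q(x,dy),\qquad g(x)=\int (y-f(x))^2\,Q(x,dy). \tag{2}$$

They proved that for smooth $f$ the TSRV estimates $\langle f(X),f(X)\rangle$. They also showed that, in the presence of rounding, this can exceed $\langle X,X\rangle$ by an arbitrarily large factor. As they observed, the model cannot say which of the two is the true volatility. Indeed, for any smooth increasing bijection $\phi$ with $\phi'>0$, the price $\phi(X)$ and the kernel $Q(\phi^{-1}(x),dy)$ produce the same data.

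The known ways around this problem restrict the microstructure. The tick may be sent to zero (Delattre and Jacod [7]; Rosenbaum [23]; Li *et al.* [17]). The mechanism may be specified completely or up to parameters (Robert and Rosenbaum [22]; Dahlhaus and Neddermeyer [6]). Delattre *et al.* [8] do estimate an unknown monotone response to the latent price, but for a Brownian price observed over a long horizon. We know of no consistent estimator of $\langle X,X\rangle$ on a fixed interval for a general unknown kernel.

This paper uses a defining property of efficient prices: they respect arbitrage relations. The latent log prices in a currency triangle sum to zero, and the latent price of a basket is the weighted sum of those of its components. We show that one such relation determines the latent prices up to an affine map, on the logarithmic scale in the first case and on the price scale in the second. The only increasing maps that are affine on both scales are changes of unit. An asset that belongs to relations of both kinds therefore has a well-determined volatility.

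In Section 2 we estimate this volatility. Consistency holds for strictly increasing conditional means, even discontinuous ones, under a fourth moment condition (Theorem 2). Under the smoothness assumed in [16], the rate is $n^{1/4}$, and not knowing $f$ has no first order effect on our estimator (Theorem 3). Section 3 treats rounding, where the tick can take the place of the basket.

The idea that additivity fixes unknown monotone scales is old. It underlies the Cauchy and Pexider equations (Aczél [1]), whose stability theory begins with Hyers [12], and conjoint measurement (Luce and Tukey [18]). In statistics it appears in Breiman and Friedman [4], Donnell *et al.* [9] and Horowitz [11]. Yang *et al.* [24] use a linear constraint to remove unknown coordinatewise distortions, as we do. Brandt and Diebold [3] use triangular arbitrage for a different purpose, to obtain covariances from variances.

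The classical uniqueness arguments need the equation on a set with interior. We have it only along one path, and a planar Brownian path has area zero. The fitted functions also depend on that path. Propositions 1 and 2, the main technical results, deal with both difficulties.

## 2. Robustness and arbitrage relations

### 2.1. Setup

Time runs over $[0,1]$, and the observation times are $t_i=i/n$. Latent log prices $X^j$ and prices $S^j=\exp(X^j)$ are adapted to a filtration $(\mathcal F_t)$ that satisfies the usual conditions. The asset of interest is $X=X^0$, with $S=S^0$.

**Definition 1.** *Let $d\ge2$, and let $(X^1,\dots,X^d)$ be a continuous Itô process with locally bounded drift and continuous, positive definite spot covariance. Assets $0,\dots,d$ are in a multiplicative relation if*

$$\sum_{j=0}^d\lambda_jX^j_t\ \text{ is constant in }t, \tag{M}$$

*and in an additive relation if*

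$$\sum_{j=0}^d\lambda_jS^j_t\ \text{ is constant in }t. \tag{A}$$

*Here $\lambda_0=1$, and the $\lambda_j$ are nonzero constants of which only the signs need be known.*

The two relations may involve different assets and different $d$. An example with both consists of two currencies quoted in dollars, their cross rate and a basket of the two. Another is a stock that belongs to an index fund and is also listed in a foreign currency.

Given $\mathcal F_1$, the observations $Y^j_{t_i}$ of asset $j$ are independent over $i$, with laws $Q_j(X^j_{t_i},\cdot)$. Their dependence across assets is unrestricted. An observation may be a price, a log price or any other real-valued record of the trade. Define $f_j,g_j$ by (2), and drop the index for asset 0. We use two conditions on the assets involved.

**(C0)** Each $f_j$ is strictly increasing, and $\int(y-f_j(x))^4Q_j(x,dy)$ is bounded on compact sets.

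**(C2)** Condition (C0) holds, each $f_j$ is $C^2$ with $f_j'>0$, and $g$ is continuous.

For increasing $f_j$, condition (C2) follows from assumptions (5), (9) and (10) of [16].

For a given relation, put $Z^j=\lambda_jX^j$ in case (M) and $Z^j=\lambda_jS^j$ in case (A), and absorb the constant into $Z^1$. Then

$$Z^0_t+\dots+Z^d_t=0, \tag{3}$$

and any $d$ of these coordinates have continuous, positive definite spot covariance. When $\lambda_j<0$ we change the sign of $Y^j$. The conditional mean of $Y^j$ is then $\tilde f_j(Z^j)$ with $\tilde f_j$ strictly increasing. Let $R_j$ be the range of $Z^j$ on $[0,1]$.

### 2.2. Estimators of prices and estimators of $\langle X,X\rangle_1$

Fix a relation. Divide the observation times into $\lfloor n^{1/3}\rfloor$ consecutive blocks of nearly equal size, and let $\bar Y^j_k$ be the mean of $Y^j$ on block $k$. Choose $\hat h_0,\dots,\hat h_d$ to minimize

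$$\max_k\Big|\sum_{j=0}^d h_j(\bar Y^j_k)\Big| \tag{4}$$

over $C^1$ functions on $\mathbb R$ that satisfy

$$0\le h_j'\le\log n,\qquad \operatorname{Lip}(h_j')\le\log n,\qquad \sum_{j=0}^d\big\{h_j(\max_k\bar Y_k^j)-h_j(\min_k\bar Y_k^j)\big\}=1. \tag{5}$$

This is a linear program, and any measurable solution within $1/n$ of the optimum will do. Let $\varrho_n$ be the attained value of (4) plus $n^{-1/7}$. Put $\hat Z^j_t=\hat h_j(\bar Y^j_k)$ for $t$ in block $k$. All estimators are set to zero when undefined.

**Theorem 1.** *Suppose that (M) or (A) holds, together with (C0). Then $\varrho_n\to_P0$. For every $\beta\in(0,1)$, with probability tending to one,*

$$\max_j\sup_{t\le1}\big|\hat Z^j_t-\hat Z^j_0-a(Z^j_t-Z^j_0)\big|\le\varrho_n^{1-\beta},\qquad a=\Big(\sum_j|R_j|\Big)^{-1}.$$

Thus one relation reduces $d+1$ unknown distortions to a single unknown scale. To find the scale, suppose that asset 0 is in relations of both kinds. Let $\hat h$ and $\hat h^*$ be its fitted functions from (M) and (A). Let $y_-$ and $y_+$ be its smallest and largest block means. Take $y_0\in[y_-,y_+]$ with $2\hat h(y_0)=\hat h(y_-)+\hat h(y_+)$, and set

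$$\hat\kappa=\frac{2}{\hat h(y_+)-\hat h(y_-)}\,\log\frac{\hat h^*(y_+)-\hat h^*(y_0)}{\hat h^*(y_0)-\hat h^*(y_-)}. \tag{6}$$

With $\hat Z^0$ taken from (M), and $m$ the largest power of two not exceeding $1/\varrho_n$, define

$$\tilde V_n=\hat\kappa^2\sum_{i=1}^m\big(\hat Z^0_{i/m}-\hat Z^0_{(i-1)/m}\big)^2. \tag{7}$$

**Theorem 2.** *If asset 0 is in a relation (M) and in a relation (A), and (C0) holds, then $\tilde V_n\to_P\langle X,X\rangle_1$.*

Under (C0), $f(X)$ need not be a semimartingale, or even continuous.

For smooth kernels we can do much better than (7). Let $s=n^{-1/7}$. For a function $H$, let $D_sH$ be the piecewise linear function with value $\{H((i+1)s)-H(is)\}/s$ at $(i+\frac12)s$, $i\in\mathbb Z$. Consider the cells $[is,(i+1)s]$ contained in $[y_-,y_+]$. Put $\hat D=\hat\kappa D_s\hat h$ between the midpoints of the first and last such cells, and extend the two end pieces linearly.

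Fix $c>0$, and let $\tilde Y_k$ be the means of $Y$ over consecutive blocks of $\lfloor c\sqrt n\rfloor$ observations. Write

$$\nabla_k=\tilde Y_k-\tilde Y_{k-1},\qquad \zeta_k=(\tilde Y_k-\tilde Y_{k-2})^2-\nabla_k^2,$$

and define

$$\hat V_n=\sum_{k\ge4}\hat D(\tilde Y_{k-3})^2\zeta_k,\qquad 
\hat\Sigma_n^2=\sqrt n\sum_{k\ge7}\hat D(\tilde Y_{k-6})^4\big(4\zeta_k\zeta_{k-3}+2\nabla_k^2\nabla_{k-3}^2\big). \tag{8}$$

Without its weights, $\hat V_n$ is a TSRV of block averages, as in Mykland *et al.* [19].

**Theorem 3.** *If asset 0 is in a relation (M) and in a relation (A), and (C2) holds, then*

$$n^{1/4}\big(\hat V_n-\langle X,X\rangle_1\big)\xrightarrow{\mathcal L}\Sigma\,N(0,1)$$

*stably with respect to $\mathcal F_1$, where the normal variable is independent of $\mathcal F_1$ and*

$$\Sigma^2=c\int_0^1\Big\{4\sigma_t^4+8\Big(\frac{\sigma_t^2}{3}+\frac{g(X_t)}{c^2f'(X_t)^2}\Big)^2\Big\}\,dt. \tag{9}$$

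*Moreover, $\hat\Sigma_n^2\to_P\Sigma^2$. Replacing $\hat D$ by the true $(f^{-1})'$ changes $\hat V_n$ by $o_P(n^{-1/4})$.*

The following remarks show what cannot be improved.

- **Neither relation suffices alone.** Multiplying all log prices by a constant preserves (M), and adding a constant to $S^0$ preserves (A). Both operations change $\langle X,X\rangle_1$. Both can be absorbed into the kernels on any compact set of prices.
- **Two listings of one asset do not help.** The same $\phi$ can be applied to both, which is why $d\ge2$ is required.
- **Strict monotonicity cannot be replaced by monotonicity.** Under pure rounding, all observed prices are constant with positive probability.
- **The rate is optimal.** In the example with two currencies, take log prices $\sigma B\pm B'$ for independent Brownian motions $B,B'$, and independent additive Gaussian errors. If $B'$ is revealed, the data reduce to $\sigma B$ plus Gaussian error. The best rate is then $n^{1/4}$ by [10].

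We do not claim that the variance (9) is the smallest possible.

### 2.3. Proofs of Theorem 1 and Theorem 2

We begin with the geometry of the latent path. Let $\Pi=\{z\in\mathbb R^{d+1}:\sum_j z_j=0\}$ and $\Gamma=\{Z_t:0\le t\le1\}$. Distances are in the maximum norm, and $e_0,\dots,e_d$ are the unit vectors.

By localization, we may suppose that $Z$ is defined for all $t\ge0$, with bounded drift and with covariance bounded and uniformly elliptic on $\Pi$. After an equivalent change of measure, each coordinate is a Brownian motion run with a bi-Lipschitz clock. It therefore has the following properties almost surely (Revuz and Yor [21], in particular Chapters VI and XI):

- Distinct local maxima have distinct values, and so do distinct local minima.
- The local time $L^x_t$ is Hölder continuous in $(x,t)$ of every order below $1/2$.
- $L_1^x>0$ throughout the interior of the range, by the Ray–Knight theorem.

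**Lemma 1.** *Almost surely, there are only finitely many times at which some $Z^j$ is at an endpoint of $R_j$, and there is no time at which two coordinates are.*

**Proof.** Time 0 is not extremal. Nor is time 1: by continuity of the covariance, the rescaled increments on $[1-u,1]$ converge in law to a scaled Brownian motion as $u\downarrow0$, and this ends at its maximum or minimum with probability zero. The first assertion now follows from the property of local extrema.

For the second, let $U=\pm Z^j$ and $W=\pm Z^k$, where $j\ne k$, and fix $\rho>0$. Start a trial at the first time $T$ at which both processes are at their running maxima. End it when $U$ reaches $U_T+\rho$ or $W$ reaches $W_T+\rho$, and then repeat. Each completed trial raises the sum of the running maxima by at least $\rho$. The expected number of trials started in $[0,1]$ is therefore $O(1/\rho)$.

During a trial, $x_t=(U_T+\rho-U_t,\,W_T+\rho-W_t)$ lies in the positive quadrant. On this quadrant, $q(x)=2(x_1+x_2)-|x|_2$ lies between $|x|_2$ and $2|x|_2$ and has bounded gradient. Its Hessian has eigenvalues $0$ and $-1/|x|_2$. By ellipticity, for $\nu>1$ the drift of $q(x_t)^\nu$ is at most

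$$\nu q(x_t)^{\nu-1}\Big(C+\frac{C(\nu-1)-c_0}{|x_t|_2}\Big),\qquad c_0>0.$$

This is negative for a fixed $\nu>1$ close to one, as long as $|x_t|_2\le r$ with $r$ small. By optional stopping, the conditional probability that a trial reaches $|x_t|_2=r$ is at most $C(\rho/r)^\nu$. The probability that some trial does so is $O(\rho^{\nu-1})$.

Suppose that $U$ and $W$ both attain their maxima over $[0,1]$ at $t^*<1$. Then $t^*$ belongs to a trial that has not ended by time 1. If the path of $(U,W)$ on $[t^*,1]$ has diameter greater than $2r$, that trial reaches $|x_t|_2=r$. Let $\rho\to0$ and then $r\to0$. $\square$

The next lemma says that, at every interior level of every coordinate, the path nearly fills some small ball.

**Lemma 2.** *Almost surely, there is $w>0$ such that the intervals $J_j=[\min R_j+w,\max R_j-w]$ are nondegenerate and the following hold.*

*(i) At any time, at most one coordinate is within $3w$ of an endpoint of its range.*

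*(ii) For each $\theta\in(0,1)$ and all sufficiently small $r$, every $j$ and $x\in J_j$ admit a point $z\in\Pi$ such that $z_j=x$, $[z_k-r,z_k+r]\subset J_k$ for $k\ne j$, and every point of $\Pi$ within $r$ of $z$ is within $\theta r$ of $\Gamma$.*

**Proof.** By Lemma 1 and compactness, (i) holds for some $w_0$, and hence for all smaller values.

We claim that $w\le w_0$ can be chosen with the following property. For every interior point $x$ of $R_j$, there is a rational interval $[u,v]\subset(0,1)$ on which the local time of $Z^j$ at $x$ increases, while all other coordinates stay more than $2w$ from the endpoints of their ranges. If $x$ is within $3w_0$ of an endpoint, this follows from (i) and $L^x_1>0$. For any other $x$, continuity in time lets us choose $[u,v]$ to avoid the finitely many extremal times. The same interval serves a neighborhood of $x$, and a finite cover proves the claim.

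Covering $J_j$ in turn, we obtain finitely many such intervals and a constant $c_1>0$. At every level in a neighborhood of $J_j$, the local time increases by at least $c_1$ on one of these intervals.

We next use the standard tube estimate, whose proof is short. Let $E$ be an Itô process with $E_0=0$, bounded drift and bounded, uniformly elliptic covariance. For $\epsilon>0$ put $q=\epsilon^2-|E|_2^2$. While $q>0$, the drift of $q^2$ is at least $-Cq+c_0(\epsilon^2-q)\ge-\Lambda q^2$, for a constant $\Lambda$. So $e^{\Lambda t}q^2$, stopped when $q=0$, is a submartingale. It follows that $P(\sup_{t\le1}|E_t|_2<\epsilon)\ge e^{-\Lambda}$.

Choose a piecewise linear curve in $\Pi$, starting at 0, that is $\theta/4$-dense in the ball of radius 2. For a stopping time $T$, apply the estimate to the difference between $(Z_{T+\rho^2t}-Z_T)/\rho$ and this curve. With conditional probability at least $p=p(\theta)>0$, the path on $[T,T+\rho^2]$ is $\theta\rho/2$-dense in the ball of radius $2\rho$ about $Z_T$. Call this a success at $T$.

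For dyadic $\rho$, rational $u$ and $x'\in\rho\mathbb Z$, consider the successive visits of $Z^j$ to $x'$ after $u$, waiting a time $\rho^2$ after each. The probability that the first $N=\lfloor\rho^{-1/3}\rfloor$ visits all occur and all fail is at most $(1-p)^N$. This is summable over dyadic $\rho$ and $|x'|\le1/\rho$. By the Borel–Cantelli lemma, for each $u$ it does not happen once $\rho$ is small.

On the other hand, local time gains at most $C\rho^{1/2}$ in a time $\rho^2$. An interval on which it gains $c_1$ thus contains more than $N$ of these visits, and so contains a success.

Given $r$ and $x$, take $r\le\rho<2r$, a level $x'\in\rho\mathbb Z$ within $\rho$ of $x$, and a successful visit $T$ in the corresponding interval. For any $l\ne j$, the point $z=Z_T+(x-x')(e_j-e_l)$ has the required properties. $\square$

Lemma 3 and Propositions 1 and 2 are deterministic statements about any path for which Lemma 2 holds. Constants $C$ and the meaning of "small" may depend on the path and on $\beta$, but not on the functions involved.

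For a bounded function $\psi$ on an interval $I$, let $A(\psi,I)$ be its uniform distance from the affine functions. Let $B(\psi,I)$ be the supremum of $|\psi(x)-2\psi(x+u)+\psi(x+2u)|$ over triples in $I$. We use Whitney's inequality

$$A(\psi,I)\le B(\psi,I)\le4A(\psi,I). \tag{10}$$

For the first bound, subtract the chord from $\psi$, and take second differences that have one end at an endpoint of $I$. This gives $2\sup|\psi|\le\sup|\psi|+B$. The second bound is immediate.

A second difference of step $u$ is a sum of $m^2$ second differences of step $u/m$. Hence

$$A(\psi,I)\le4m^2\sup\{A(\psi,I'):I'\subset I,\ |I'|\le|I|/m\}. \tag{11}$$

For bounded functions $\psi_j$ on $J_j$, write

$$\Psi(z)=\sum_j\psi_j(z_j),\qquad \Omega(r)=\max_j\sup\{A(\psi_j,I):I\subset J_j,\ |I|\le r\}.$$

**Lemma 3.** *Let $\beta>0$ and let $\delta$ be small. Suppose that every point of $\Gamma$ is within $\delta$ of a point of a set $\Gamma'\subset\Pi$, and that $|\Psi|\le\tau$ on $\Gamma'\cap\prod_jJ_j$. Then there are numbers $a',b_0,\dots,b_d$ with $\sum_j b_j=0$ and*

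$$\max_j\sup_{x\in J_j}|\psi_j(x)-a'x-b_j|\le C\delta^{-\beta}\{\tau+\Omega(\delta)\}.$$

**Proof.** Fix an integer $m\ge2$, and put $M=16dm$. We first show that, for some $r_0=r_0(m)\le1$,

$$\Omega(r)\le C_0\{\tau+\Omega(r/m)\}\quad\text{for }M\delta\le r\le r_0,\qquad C_0=12(d+1). \tag{12}$$

The essential point is that $C_0$ does not depend on $m$.

Let $I=[x,x+r]\subset J_j$, and choose distinct indices $k,l$ different from $j$. Take $z$ from Lemma 2 with radius $dr$ and $\theta=1/(dM)$. Consider the cube

$$K=\Big\{z+\sum_{i\ne l}u_i(e_i-e_l):0\le u_i\le r\Big\}\subset\prod_iJ_i.$$

Every point of $K$ is within $2r/M$ of a point of $\Gamma'$. Divide $K$ into subcubes of side $r/(dm)$. On a subcube, each of the $d+1$ coordinates varies by at most $r/m$. So $\Psi$ is within $E=(d+1)\Omega(r/m)$ of an affine function $\ell$ there.

Each corner cell of the subcube, with one quarter of its side, contains a point of $\Gamma'$. At that point $|\ell|\le\tau+E$. Between a vertex and any point of its corner cell, $\ell$ changes by at most half of $\max|\ell|$. Therefore $\max|\ell|\le2(\tau+E)$, and

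$$\sup_K|\Psi|\le2\tau+3E. \tag{13}$$

For $y\in\Pi$,

$$\begin{aligned}&\Psi(y)-\Psi(y+u(e_j-e_k))-\Psi(y+u(e_j-e_l))+\Psi(y+u(2e_j-e_k-e_l))\\&\qquad=\psi_j(y_j)-2\psi_j(y_j+u)+\psi_j(y_j+2u).\end{aligned}$$

Every second difference of $\psi_j$ in $I$ arises in this way from four points of $K$. Thus (10) and (13) give (12).

Choose $m$ with $\log C_0/\log m\le\beta$. Iterate (12) from $r_0$ until the scale falls below $M\delta$, which takes at most $1+\log(1/\delta)/\log m$ steps. Using (11) at both ends, we obtain

$$\max_jA(\psi_j,J_j)\le C\,\Omega(r_0)\le C\delta^{-\beta}\{\tau+\Omega(\delta)\}=:E'.$$

Let $a_jx+b_j$ be the affine approximations. By (13), $|\sum_j(a_jz_j+b_j)|\le CE'$ on a cube of side $r_0$ in $\Pi$. So $|a_j-a_0|$ and $|\sum_jb_j|$ are at most $CE'$. Adjusting the coefficients by these amounts completes the proof. $\square$

**Proposition 1.** *Let $\beta>0$, let $\delta$ be small, and let $\Gamma'\subset\Pi$ be a compact set within Hausdorff distance $\delta$ of $\Gamma$. Let $\psi_j$ be bounded on the closed $\delta$-neighborhood $R_j^\delta$ of $R_j$. Suppose that $|\Psi|\le\tau$ on $\Gamma'$, and that $A(\psi_j,I)\le\tau$ whenever $I\subset R_j^\delta$ and $|I|\le\delta$. Then, for some $a'$ and $b_j$,*

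$$\max_j\sup_{x\in R_j^\delta}|\psi_j(x)-a'x-b_j|\le C\delta^{-\beta}\tau.$$

**Proof.** Subtract the affine functions of Lemma 3. This leaves $\Psi$ unchanged on $\Pi$, and gives $|\psi_j|\le C\delta^{-\beta}\tau$ on $J_j$.

If $z\in\Gamma'$ and $z_j\notin J_j$, then $z_k\in J_k$ for all $k\ne j$, by Lemma 2(i). The identity $\psi_j(z_j)=\Psi(z)-\sum_{k\ne j}\psi_k(z_k)$ then gives a bound of the same order at $z_j$. The bound thus holds on a $2\delta$-dense subset of $R_j^\delta$.

On any subinterval of length $16\delta$, $\psi_j$ is within $C\tau$ of an affine function, by (11). That function is $O(\delta^{-\beta}\tau)$ at a point in each end quarter, and therefore on the whole subinterval. $\square$

The next proposition replaces regularity by order. With $\tau\to0$, it says that the orderings of the coordinates over time, together with (3), determine the path up to an affine map.

**Proposition 2.** *Let $\beta\in(0,1)$ and let $\tau>0$ be small. Let $x_0,\dots,x_d$ be functions on $[0,1]$, each with oscillation at most 1. Suppose that $|\sum_jx_j(t)|\le\tau$ for all $t$, and that*

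$$Z^j_t\le Z^j_{t'}-\tau\quad\Longrightarrow\quad x_j(t)\le x_j(t')+\tau. \tag{14}$$

*Then $\max_j\sup_t|x_j(t)-a'Z^j_t-b_j|\le C\tau^{1-\beta}$ for some $a'$ and $b_j$.*

**Proof.** Define

$$\omega(r)=\max_j\sup\{|x_j(t)-x_j(t')|:Z^j_t,Z^j_{t'}\in J_j,\ |Z^j_t-Z^j_{t'}|\le r\}.$$

Fix $m\ge2$, and put $M=(3d+5)m$. We claim that

$$\omega(r/M)\le\omega(r)/m+(d+4)\tau\qquad\text{for }M\tau\le r\le r_0(m). \tag{15}$$

Put $\rho=r/M\ge\tau$, and suppose that $Z^j_t,Z^j_{t'}\in[y,y+\rho]$ with $y\in J_j$. Take $z$ from Lemma 2, with $z_j=y$, radius $r$ and $\theta=1/M$. Choose distinct $k,l\ne j$. For $\nu=0,\dots,m-1$, set

$$\begin{aligned}p^\nu&=z-2\rho(e_j-e_l)+\nu(3d+5)\rho(e_k-e_l),\\ q^\nu&=p^\nu+5\rho e_j+3\rho\sum_{i\ne j,k}e_i-(3d+2)\rho e_k.\end{aligned}$$

These points of $\Pi$ are within $r$ of $z$. So there are times $u_\nu,v_\nu$ at which $Z$ is within $\rho$ of $p^\nu,q^\nu$, respectively. Then $Z^j_{u_\nu}\le y-\rho$ and $Z^j_{v_\nu}\ge y+2\rho$. Also, $Z^i_{u_\nu}\le Z^i_{v_\nu}-\rho$ for $i\ne j,k$. By (14) and the bound on the sum,

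$$x_j(t)-x_j(t')\le x_j(v_\nu)-x_j(u_\nu)+2\tau\le x_k(u_\nu)-x_k(v_\nu)+(d+3)\tau.$$

Since $Z^k_{u_\nu}\le Z^k_{v_{\nu+1}}-\rho$, another use of (14) gives

$$\sum_\nu\{x_k(u_\nu)-x_k(v_\nu)\}\le x_k(u_{m-1})-x_k(v_0)+m\tau\le\omega(r)+m\tau.$$

Averaging over $\nu$ proves (15).

Iterate (15), starting from $\omega(r_0)\le1$. This yields $\omega(\tau)\le C\tau^{\log m/\log M}$, which is at most $C\tau^{1-\beta/2}$ if $m$ is large.

For $y\in J_j$, define $\psi_j(y)$ as the value of $x_j$ at the first visit of $Z^j$ to $y$. Then $|x_j(t)-\psi_j(Z^j_t)|\le\omega(\tau)$ whenever $Z^j_t\in J_j$. Moreover, $\Omega(\tau)\le\omega(\tau)$, and $|\Psi|\le\tau+(d+1)\omega(\tau)$ on $\Gamma\cap\prod_j J_j$. Apply Lemma 3 with $\Gamma'=\Gamma$, $\delta=\tau$ and exponent $\beta/2$. This proves the assertion at all times with $Z^j_t\in J_j$.

At any other time, all remaining coordinates lie in their intervals $J_k$. The assertion for $x_j$ then follows from the bound on $\sum_kx_k(t)$. $\square$

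**Proof of Theorem 1.** For independent centered $\varepsilon_1,\dots,\varepsilon_l$ with uniformly bounded fourth moments, the Fuk–Nagaev inequality [20] states that

$$P\Big(\Big|\sum_{i\le l}\varepsilon_i\Big|>x\Big)\le Clx^{-4}+2\exp(-c_0x^2/l). \tag{16}$$

Apply it conditionally on $\mathcal F_1$ to the errors $Y^j_{t_i}-\tilde f_j(Z^j_{t_i})$, and use the Lévy modulus of continuity for $Z$. With probability tending to one, on every block,

$$|\text{mean error}|\le n^{-1/3}\log n,\qquad \operatorname{osc}Z\le\delta_n:=n^{-1/6}\log n. \tag{17}$$

Since $\tilde f_j$ is strictly increasing, its generalized inverse $h_j$ is continuous. Apart from the mean error, $\bar Y^j_k$ lies between the smallest and largest values of $\tilde f_j(Z^j)$ on the block. Hence

$$\max_k\sup_{t\in\text{block }k}|h_j(\bar Y^j_k)-Z^j_t|\to_P0. \tag{18}$$

On the relevant compact interval, $h_j$ can be approximated uniformly by smooth nondecreasing functions. After normalization, any fixed approximations satisfy (5) for large $n$. By (3) and (18), it follows that $\varrho_n\to_P0$.

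Suppose that $Z^j_t\le Z^j_{t'}-\varrho_n$. As $\varrho_n>2\delta_n$ for large $n$, all values of $Z^j$ on the block of $t$ lie below those on the block of $t'$. By (5) and (17),

$$\hat Z^j_t\le\hat Z^j_{t'}+2n^{-1/3}\log^2n\le\hat Z^j_{t'}+\varrho_n.$$

Proposition 2 now gives $\hat Z^j_t=a_nZ^j_t+b_{j,n}+O(\varrho_n^{1-\beta/2})$ uniformly. The order property implies $a_n\ge-o(1)$. The normalization in (5) then gives $a_n=a+O(\varrho_n^{1-\beta/2})$. $\square$

**Proof of Theorem 2.** Let $h$ be the generalized inverse of $f$. Every $y\in[y_-,y_+]$ lies between the means of two adjacent blocks. By monotonicity, (18) and Theorem 1, we have uniformly on $[y_-,y_+]$

$$\hat h=a\,h+b_n+o_P(1),\qquad \hat h^*=a^*e^{h}+b_n^*+o_P(1), \tag{19}$$

with $a,a^*>0$.

Thus $h(y_-)$, $h(y_0)$ and $h(y_+)$ converge to the minimum, midrange and maximum of $X$. If $2r$ is the length of the range of $X$, the ratio inside the logarithm in (6) tends to $e^r$, and $\hat h(y_+)-\hat h(y_-)$ tends to $2ar$. Hence $\hat\kappa\to_P1/a$.

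By Theorem 1 with $\beta<1/2$, the square root of the sum in (7) differs from that of $a^2\sum_i(X_{i/m}-X_{(i-1)/m})^2$ by at most $2\sqrt m\,\varrho_n^{1-\beta}\to_P0$. Dyadic sums of squared increments of $X$ converge almost surely to $\langle X,X\rangle_1$, and $m\to_P\infty$. $\square$

### 2.4. Proof of Theorem 3

Let $h=f^{-1}$ and $F=f(X)$. Put

$$v_t=f'(X_t)^2\sigma_t^2,\qquad P_t=v_t/3+g(X_t)/c^2.$$

Then $d\langle F,F\rangle_t=v_t\,dt$ and $\langle X,X\rangle_1=\int_0^1h'(F_t)^2v_t\,dt$. Let $I_n$ be the $s$-neighborhood of the range of $F$. By (16), it contains all the $\tilde Y_k$ with probability tending to one.

**Lemma 4.** *On $I_n$, the supremum norm and the Lipschitz constant of $\hat D^2-h'^2$ are $o_P(1)$. Moreover,*

$$\int_0^1(\hat D^2-h'^2)(F_t)\,v_t\,dt=o_P(n^{-1/4}). \tag{20}$$

**Proof.** Consider either relation, and let $\bar Z_k\in\Pi$ be the block means of $Z$. By (17) and Taylor's formula,

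$$\bar Y_k^j=\tilde f_j(\bar Z^j_k)+O_P(\delta_n^2)$$

uniformly in $k$. The true inverses, extended linearly outside a compact interval and normalized, satisfy (5) for large $n$. The value of (4) is therefore $O_P(\delta_n^2)$.

Put $\psi_j=\hat h_j\circ\tilde f_j$. Then $\max_k|\Psi(\bar Z_k)|=O_P(\delta_n^2\log n)$, and $\psi_j'$ has Lipschitz constant $O_P(\log n)$ on $R_j^{\delta_n}$. Proposition 1 applies with $\Gamma'=\{\bar Z_k\}$, $\delta=\delta_n$ and $\tau=O_P(\delta_n^2\log n)$.

It follows that (19) holds with slopes $a_n\to_P a$ and $a_n^*\to_P a^*$, and with errors $O_P(\epsilon_n)$. Here $\epsilon_n=n^{-1/3+\beta}$ for any $\beta>0$. The argument for $\hat\kappa$ now gives $\hat\kappa a_n=1+O_P(\epsilon_n)$. So, for some constants $b_n$,

$$\sup_{[y_-,y_+]}|H_n|=O_P(\epsilon_n),\qquad H_n=\hat\kappa\hat h-h-b_n. \tag{21}$$

Take $\beta$ small, so that $\epsilon_n/s^2=n^{-1/21+\beta}\to0$. Let $I_n'$ be the interval on which $\hat D=\hat\kappa D_s\hat h$. Its endpoints are within $O_P(s)$ of those of $I_n$. A second difference quotient of $h$ equals $h''$ at a nearby point, and $h''$ is continuous. Hence (21) gives, on $I_n$,

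$$\sup|\hat D-h'|=O_P(s),\qquad \operatorname{Lip}(\hat D-h')=o_P(1).$$

This proves the first assertion.

Let $L^y$ be the local time of $F$ at time 1. By the occupation formula, the left side of (20) equals

$$2\int h'(D_sh-h')L^y\,dy+2\int_{I_n'}h'L^y\,D_sH_n\,dy+O_P(s^2). \tag{22}$$

The remainder accounts for $(\hat D-h')^2$ and for the two end intervals.

For any $H$, the function $D_sH$ has a primitive whose value at $(i+\frac12)s$ is $\{H(is)+H((i+1)s)\}/2$. Thus $D_sh-h'$ has a primitive that is $O(s^2)$ on compact sets. By integration by parts, so does $h'(D_sh-h')$. This function is nonrandom, so Itô's formula applies to its second primitive. It shows that the first term of (22) is $O_P(s^2)$.

In the second term, $D_sH_n=O_P(\epsilon_n/s)$, and it has a primitive that is $O_P(\epsilon_n)$. The function $h'L$ is Hölder continuous of order $\frac12-\beta$. Replace it by its linear interpolant on $s\mathbb Z$, and integrate by parts. The replacement error and the resulting integral are both $O_P(\epsilon_ns^{-1/2-\beta})$.

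Finally, $s^2=n^{-2/7}$ and $\epsilon_ns^{-1/2-\beta}=n^{-11/42+8\beta/7}$. Both are $o(n^{-1/4})$ when $\beta<1/96$. $\square$

For a function $u$, define

$$T_n(u)=\sum_{k\ge4}u(\tilde Y_{k-3})\zeta_k-\int_0^1u(F_t)v_t\,dt.$$

**Lemma 5.** *(a) The supremum of $|T_n(u)|$ over all $u$ with $|u|\le1$ and $\operatorname{Lip}(u)\le1$ is $O_P(n^{-1/4})$.*

*(b) For fixed $u\in C^1$, $n^{1/4}T_n(u)$ converges stably to a centered mixed normal law with variance $c\int_0^1u(F_t)^2(4v_t^2+8P_t^2)\,dt$.*

**Proof.** By localization, suppose that $v$, $1/v$, the drift of $F$ and the conditional fourth moments are bounded. In (b), suppose also that $u$ and $u'$ are bounded and uniformly continuous. An equivalent change of measure on $\mathcal F_1$ affects neither assertion, so we may take $F$ to be a martingale.

Generate the observations from independent uniform variables, one for each pair $(n,i)$, revealed at time $i/n$. Enlarge $(\mathcal F_t)$ by these variables. Put $\Delta=\lfloor c\sqrt n\rfloor/n$, and let $\mathcal G_k$ be the enlarged $\sigma$-field at time $k\Delta$. Define

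$$p_k=\tilde Y_k-F_{(k-1)\Delta},\qquad q_k=F_{k\Delta}-\tilde Y_k,\qquad r_k=p_k+q_k.$$

Given $\mathcal G_{k-1}$, these variables are centered, with fourth moments $O(\Delta^2)$. We have $\nabla_k=p_k+q_{k-1}$ and

$$\zeta_k=r_{k-1}^2+2r_{k-1}q_{k-2}+2p_k\nabla_{k-1}+q_{k-2}^2-q_{k-1}^2. \tag{23}$$

Write $u_k=u(\tilde Y_k)$, and let $\int_k$ denote integration over $((k-1)\Delta,k\Delta]$. Up to end terms of order $\Delta\sup|u|$,

$$T_n(u)=\sum_km_k(u)+\sum_k(u_{k-1}-u_{k-2})q_k^2+\sum_k\int_k\{u_{k-2}-u(F_t)\}v_t\,dt, \tag{24}$$

where

$$m_k(u)=u_{k-2}\Big(r_k^2-\int_kv_t\,dt+2r_kq_{k-1}\Big)+2u_{k-3}\,p_k\nabla_{k-1}$$

is a martingale difference.

(a) The last two sums in (24) are bounded by $\operatorname{Lip}(u)$ times a variable that does not depend on $u$ and has mean $O(\Delta^{1/2})$. If all $|\tilde Y_k|\le K$, then

$$\Big|\sum_km_k(u)\Big|\le\Big|\sum_km_k(1)\Big|+\int_{-K}^K\Big|\sum_km_k(1_{(x,\infty)})\Big|\,dx.$$

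Each martingale on the right has $L^2$ norm $O(\Delta^{1/2})$, uniformly in $x$. Since $\max_k|\tilde Y_k|=O_P(1)$, this proves (a).

(b) We repeatedly use the following consequence of orthogonality. If $\xi_k$ is $\mathcal G_k$-measurable and centered given $\mathcal G_{k-6}$, then

$$\Big\|\sum_k\xi_k\Big\|_2\le C\Delta^{-1/2}\max_k\|\xi_k\|_2. \tag{25}$$

Evaluate $v$ and $P$ at time $(k-3)\Delta$. By their continuity, the conditional moments given $\mathcal G_{k-1}$ are, to leading order,

$$Er_k^2=v\Delta,\quad Ep_k^2=Eq_k^2=P\Delta,\quad Ep_kr_k=\tfrac12v\Delta,\quad E\Big(r_k^2-\int_kv_t\,dt\Big)^2=2v^2\Delta^2. \tag{26}$$

The conditional covariances of $r_k^2-\int_kv_t\,dt$ with $r_k$ and $p_k$ are $o(\Delta^{3/2})$. All remainders are of smaller order in $L^2$, uniformly in $k$.

In the second sum of (24), replace $u_{k-1}-u_{k-2}$ by $u'(F_{(k-3)\Delta})\nabla_{k-1}$. Then replace $q_k^2$ by its conditional mean, and this by $P\Delta$. The total error is $o_P(\Delta^{1/2})$. The remaining terms are centered given $\mathcal G_{k-3}$, so they sum to $O_P(\Delta)$ by (25). The third sum is $o_P(\Delta^{1/2})$ in the same way, after freezing $u'$ and $v$ at time $(k-3)\Delta$.

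For the martingale, (26) gives, to leading order,

$$E(m_k^2\mid\mathcal G_{k-1})=u(F_{(k-3)\Delta})^2\big\{2v^2\Delta^2+4v\Delta q_{k-1}^2+4P\Delta\nabla_{k-1}^2+4v\Delta q_{k-1}\nabla_{k-1}\big\}.$$

Given $\mathcal G_{k-3}$, the expression in braces has leading order mean

$$\Delta^2\{2v^2+4vP+8P^2+4v(v/2-P)\}=\Delta^2(4v^2+8P^2).$$

By (25), for every $t$,

$$\sqrt n\sum_{k\Delta\le t}E(m_k^2\mid\mathcal G_{k-1})\to_Pc\int_0^tu(F_{t'})^2(4v_{t'}^2+8P_{t'}^2)\,dt'.$$

Also, $n\sum_kEm_k^4=O(\Delta)$. By Theorem 2.2.15 of Jacod and Protter [15], these two facts imply the stated stable convergence, provided that

$$n^{1/4}\sum_{k\Delta\le t}E\{m_k(N_{k\Delta}-N_{(k-1)\Delta})\mid\mathcal G_{k-1}\}\to_P0 \tag{27}$$

for every $t$ and every bounded martingale $N$.

By the Cauchy–Schwarz inequality, it is enough to check (27) on a total set in $L^2$. Take products of a bounded $(\mathcal F_t)$-martingale and a bounded martingale generated by finitely many of the uniform variables. For large $n$ the second factor is independent of the $n$th sample, and it changes only finitely often. We may therefore assume that $N$ is an $(\mathcal F_t)$-martingale.

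The observation error in $p_k$ is then orthogonal to $N$. The rest of $m_k$ is $\int_kG_t\,dF_t$, with

$$G_t=2u_{k-2}(F_t-F_{(k-1)\Delta}+q_{k-1})+2u_{k-3}\varphi_t\nabla_{k-1},$$

where $\varphi_t$ is the fraction of the block's observation times that are at least $t$. Write $d\langle N,F\rangle_t=\chi_t\,dt$, with $\chi\in L^2(dt\otimes P)$. The $k$th term of (27) is the conditional mean of $n^{1/4}\int_kG_t\chi_t\,dt$.

As $n^{1/4}G$ is bounded in $L^2(dt\otimes P)$, we may take $\chi$ bounded, continuous and adapted. Freeze $\chi$ and the weights at time $(k-3)\Delta$, with total error $o_P(1)$. The terms are then centered given $\mathcal G_{k-3}$, with $L^2$ norm $O(\Delta)$. Now (25) gives (27). $\square$

**Proof of Theorem 3.** We have

$$\hat V_n-\langle X,X\rangle_1=T_n(h'^2)+T_n(\hat D^2-h'^2)+\int_0^1(\hat D^2-h'^2)(F_t)v_t\,dt.$$

Only values on $I_n$ matter. The last two terms are $o_P(n^{-1/4})$, by Lemma 4 and Lemma 5(a). This proves the comparison with the estimator that uses the true $h'$. Lemma 5(b), with $u=h'^2$, gives the limit law and (9).

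In $\hat\Sigma_n^2$, we may replace $\hat D$ by $h'$, by Lemma 4. By (23) and (26), the $k$th summand then has conditional mean $\Delta^2h'(F)^4(4v^2+8P^2)+o(\Delta^2)$ given $\mathcal G_{k-6}$. Its $L^2$ norm is $O(\Delta^2)$. Consistency follows from (25). $\square$

## 3. A case study

### 3.1. Random error followed by rounding

Let $x^{(\alpha)}=\alpha\lfloor x/\alpha+\frac12\rfloor$ denote rounding to a fixed tick $\alpha$. The main example of [16] is

$$Y_{t_i}=\log\alpha\vee\log\big((\exp(X_{t_i}+\eta_i))^{(\alpha)}\big),\qquad \eta_i\ \text{i.i.d. }N(0,\gamma^2). \tag{28}$$

By Section 3 of that paper, this kernel satisfies (C2) for every $\gamma>0$. The limit of the TSRV, however, grows like $1/\gamma$ as $\gamma\to0$ whenever the price crosses a rounding threshold.

Given the two relations, Theorem 3 estimates $\langle X,X\rangle_1$ itself for every fixed $\gamma>0$. It uses neither $\gamma$ nor the form of (28). If the normal law is replaced by any law with full support and finite fourth moment, then (C0) holds and Theorem 2 applies.

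We now take the error to be additive on the price scale, and record the price itself:

$$Y_{t_i}=(S_{t_i}+\eta_i)^{(\alpha)}. \tag{29}$$

The $\eta_i$ are i.i.d., independent of $\mathcal F_1$, with unknown law and $E\eta^4<\infty$. Condition (C0) holds if $\eta$ modulo $\alpha$ has full support. Condition (C2) holds if $\eta$ modulo $\alpha$ has a positive $C^1$ density on the circle. In every case,

$$f(\log(x+\alpha))=f(\log x)+\alpha,\qquad x>0. \tag{30}$$

### 3.2. When identification fails: One asset

Even this very specific model does not identify the volatility of a single asset.

**Proposition 3.** *Let $\phi(x)=x+b\sin(2\pi x/\alpha)$, with $|b|<\alpha/(2\pi)$. In model (29), the latent price $\phi(S)$ and the errors $\eta_i'=\alpha/2-\phi(\alpha/2-\eta_i)$ produce exactly the same observations as $S$ and $\eta_i$.*

The two latent prices have spot volatilities, on the log scale, that differ by the factor $S\phi'(S)/\phi(S)$.

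### 3.3. When identification works: A triangle

Suppose now that the asset is in a relation (M), for example one currency triangle. No basket is needed. Let $y_0=(y_-+y_+)/2$, and replace (6) by the positive solution $\hat\kappa$ of

$$e^{\kappa\{\hat h(y_0+\alpha)-\hat h(y_0)\}}+e^{\kappa\{\hat h(y_0-\alpha)-\hat h(y_0)\}}=2. \tag{31}$$

**Theorem 4.** *Suppose that asset 0 is in a relation (M), and that its kernel satisfies (30) for a known $\alpha$. Use (31) in (7) and (8). On the event $\{\max S-\min S>2\alpha\}$, the conclusion of Theorem 2 holds under (C0), and the conclusions of Theorem 3 hold under (C2).*

Only asset 0 needs to satisfy (30).

### 3.4. Proofs of Proposition 3 and Theorem 4

**Proof of Proposition 3.** The function $\phi$ is strictly increasing, fixes 0 and commutes with translation by $\alpha$. For every integer $k$,

$$S+\eta<(k+\tfrac12)\alpha\iff\phi(S)-k\alpha<\phi(\alpha/2-\eta)\iff\phi(S)+\eta'<(k+\tfrac12)\alpha.\qquad\square$$

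**Proof of Theorem 4.** In Section 2, the additive relation was used only to show that $\hat\kappa a\to_P1$ under (C0), and that $\hat\kappa a_n=1+O_P(\epsilon_n)$ under (C2). We verify these two facts for (31).

On the stated event, (30) and strict monotonicity imply that $y_0\pm\alpha\in[y_-,y_+]$ with probability tending to one. Put $x_0=e^{h(y_0)}$. By (30), $e^{h(y_0\pm\alpha)}=x_0\pm\alpha$, so $x_0$ stays in a compact subset of $(\alpha,\infty)$. The first part of (19), which uses only (M), gives

$$\hat h(y_0\pm\alpha)-\hat h(y_0)=a\log(1\pm\alpha/x_0)+o_P(1).$$

Under (C2), the same holds with $a_n$ in place of $a$ and error $O_P(\epsilon_n)$.

Without these errors, the left side of (31) is strictly convex in $\kappa$, and it equals 2 at $0$ and at the reciprocal of the slope. The positive root is therefore unique and simple. The implicit function theorem gives both required facts. $\square$

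## 4. Conclusion

For a single asset with an unknown kernel, the choice between $\langle X,X\rangle$ and $\langle f(X),f(X)\rangle$ is a convention. When the latent prices satisfy a multiplicative and an additive arbitrage relation, the data make the choice. Strict monotonicity and fourth moments are then enough for consistency. The smoothness under which the TSRV estimates $\langle f(X),f(X)\rangle$ at rate $n^{1/6}$ is enough to estimate $\langle X,X\rangle$ at rate $n^{1/4}$.

The results require exact relations, and kernels that are fixed in time and depend only on the asset's own latent price. They are asymptotic for each fixed set of kernels, and are not uniform as one approaches pure rounding. The scale estimates (6) and (31) rely on the curvature of the exponential over the observed range, so they will be imprecise when prices move little. Theorem 1, which recovers the prices up to a common scale, does not involve that step.
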